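# Phase Transitions, Random Thresholds, and the Limit of the PHASE Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The PHASE loss of Lipman (2021) fits an implicit surface to raw geometric data by adding a reconstruction term to a phase transition energy. Its main guarantee is $\Gamma$-convergence to the perimeter, restricted to shapes that fit the data. We give a short proof of this theorem that assumes nothing from the theory of phase transitions. The recovery sequence comes from one explicit formula containing a random threshold, and its expected energy is bounded by Fubini's theorem and a linear substitution. The proof uses no approximation by smooth sets, distance function, coarea formula, or diagonal argument. It also weakens the hypothesis $\lambda\epsilon^{-1/4}\to0$ on the reconstruction weight to $\lambda\to0$.

## 1. Introduction

An *implicit neural representation* describes a surface as the set where a network vanishes. To learn one from raw data $\mathcal X$, such as a point cloud in a domain $\Omega\subset\mathbb R^d$, Lipman (2021) proposed the PHASE loss

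$$\mathcal F_\epsilon(u)=\lambda\mathcal L(u)+\int_\Omega \epsilon\|\nabla u\|^2+W(u). \tag{1}$$

Here $W$ is a double-well potential, and $\mathcal L$ penalizes local averages of $u$ around the data. Theorem 2 of that paper states that, for suitable $\lambda=\lambda(\epsilon)$, the rescaled loss $\Gamma$-converges to a multiple of the perimeter under the constraint $\mathcal L=0$.

The hard part of the theorem is the recovery sequence. The original proof imports it from the Modica–Mortola theorem, where one replaces the shape by a smooth one, studies the parallel surfaces of its boundary, and takes a diagonal sequence. The reconstruction term adds a difficulty. After rescaling its weight diverges, so the proof needs a rate of convergence, which a diagonal argument does not supply.

Our aim is to avoid these steps. We write down a one-parameter family of candidates and estimate only their *average* loss. At each point of $\Omega$, the average energy density is bounded by a one-dimensional integral, so the geometry of the interface never enters.

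In summary, we contribute: *(i)* a short, complete proof of the theorem, including the Modica–Mortola limit on which it rested; *(ii)* a recovery sequence built directly for every shape of finite perimeter, with a rate; and *(iii)* a wider admissible range of $\lambda$.

## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain in the usual sense. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the norm of $L^1(\Omega)$. This section lists what we use beyond basic integration theory.

### 2.1 Sobolev spaces

A Lipschitz function on $\Omega$ lies in $W^{1,2}(\Omega)$, and its weak and classical gradients agree almost everywhere. If $u\in W^{1,2}(\Omega)$ and $H\in C^1(\mathbb R)$ has bounded derivative, then $H(u)\in W^{1,2}(\Omega)$ and $\nabla H(u)=H'(u)\nabla u$.

### 2.2 Functions of bounded variation and perimeter

For an open set $U$, the space $\mathrm{BV}(U)$ consists of those $f\in L^1(U)$ for which

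$$|Df|(U)=\sup\Big\{\int_U f\operatorname{div}\psi\ :\ \psi\in C_c^\infty(U;\mathbb R^d),\ \|\psi\|\le1\Big\}$$

is finite. The distributional gradient $Df$ is then a vector measure with total variation $|Df|$. The perimeter of $\mathcal I\subset\Omega$ is $\operatorname{per}_\Omega(\mathcal I)=|D\mathbf 1_{\mathcal I}|(\Omega)$. We need two textbook facts.

**Translation.** If $f\in \mathrm{BV}(\mathbb R^d)$, then $\int_{\mathbb R^d}|f(x-y)-f(x)|\,dx\le\|y\|\,|Df|(\mathbb R^d)$. For smooth $f$ this follows by integrating along segments, and the general case follows by mollifying.

**Extension** (Ambrosio et al., 2000, Definition 3.20 and Proposition 3.21). Every $u\in \mathrm{BV}(\Omega)$ has an extension $\bar u\in \mathrm{BV}(\mathbb R^d)$ with $|D\bar u|(\partial\Omega)=0$.

The extension is obtained by reflecting across the boundary. It is our only use of the regularity of $\partial\Omega$.

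### 2.3 $\Gamma$-convergence

Functionals $\mathcal G_\epsilon:L^1(\Omega)\to[0,\infty]$ $\Gamma$-converge to $\mathcal G_0$ as $\epsilon\downarrow0$ if every $u\in L^1(\Omega)$ satisfies:

1. *Lim inf.* Whenever $u_\epsilon\to u$ in $L^1(\Omega)$, we have $\liminf\mathcal G_\epsilon(u_\epsilon)\ge\mathcal G_0(u)$.
2. *Recovery sequence.* For some $u_\epsilon\to u$ in $L^1(\Omega)$, we have $\mathcal G_\epsilon(u_\epsilon)\to\mathcal G_0(u)$.

## 3. Method

Let $W:\mathbb R\to[0,\infty)$ be continuous and vanish exactly at $\pm1$. No smoothness, symmetry or growth is assumed. The reconstruction loss is

$$\mathcal L(u)=\mathbb E_{x\sim\mathcal X}\Big|\int_\Omega u\,\varphi_x\Big|,$$

where $x$ is drawn from any probability distribution on the data, and the kernels satisfy $0\le\varphi_x\le K$ almost everywhere for a constant $K>0$. This is the general form of the loss in Lipman (2021). The basic example is $\varphi_x=\mathbf 1_{B_x}/|B_x|$, with $B_x$ a ball of small fixed radius about $x$. We use only that $\mathcal L\ge0$ and

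$$|\mathcal L(u)-\mathcal L(u')|\le K\|u-u'\|_1. \tag{2}$$

The functional $\mathcal F_\epsilon$ is given by (1) on $W^{1,2}(\Omega)$ and equals $+\infty$ on the rest of $L^1(\Omega)$.

### 3.1 The minimal perimeter limit

Write $\mathcal I=\{u=-1\}$ and $\sigma_0=2\int_{-1}^1\sqrt W$, and define

$$\mathcal F_0(u)=\begin{cases}\sigma_0\operatorname{per}_\Omega(\mathcal I)& u\in \mathrm{BV}(\Omega;\{-1,1\})\text{ and }\mathcal L(u)=0,\\ +\infty&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Suppose $\lambda=\lambda(\epsilon)>0$ satisfies $\lambda\epsilon^{-1/2}\to\infty$ and $\lambda\to0$. Then $\epsilon^{-1/2}\mathcal F_\epsilon$ $\Gamma$-converges to $\mathcal F_0$ in $L^1(\Omega)$.*

Since $\lambda\epsilon^{-1/4}\to0$ implies $\lambda\to0$, this contains Theorem 2 of Lipman (2021). For $\lambda=\epsilon^\alpha$, the admissible range grows from $\alpha\in(1/4,1/2)$ to $\alpha\in(0,1/2)$. The case $\mathcal L\equiv0$ is the Modica–Mortola limit without a mass constraint.

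### 3.2 Intuition and proof idea

The full proof is in Appendix A. Put $h=\sqrt\epsilon$, so that

$$\epsilon^{-1/2}\mathcal F_\epsilon=\frac\lambda h\,\mathcal L+\mathcal E_h,\qquad \mathcal E_h(u)=\int_\Omega h\|\nabla u\|^2+\frac1hW(u). \tag{3}$$

The lim inf part is the classical application of $2ab\le a^2+b^2$.

For the recovery sequence, let $q$ be a nearly optimal one-dimensional transition from $-1$ to $1$. We mollify both $u$ and the measure $|Du|$ with the same kernel, obtaining functions $v$ and $m$ with $\|\nabla v\|\le m$. We then draw $t$ uniformly from $(-1,1)$ and set

$$u_t=q\Big(\frac{v-t}{h\,m}\Big). \tag{4}$$

If the kernel is much wider than $h$, then $m$ is nearly constant across the transition layer. The energy density of $u_t$ is therefore at most about $\frac2h\,q'\big(\frac{v-t}{hm}\big)^2$.

Now fix a point $x$ and average over $t$. The argument of $q'$ is affine in $t$, so the average is at most

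$$m(x)\int_{\mathbb R}(q')^2\approx\frac{\sigma_0}2\,m(x).$$

Since $\int_\Omega m\approx|Du|(\Omega)=2\operatorname{per}_\Omega(\mathcal I)$, this is the energy we want. The same average controls $\|u_t-u\|_1$, and hence the reconstruction loss. It remains to pick a threshold that does no worse than the average.

## 4. Previous work

The limit of $\mathcal E_h$ is due to Modica and Mortola (1977), Modica (1987) and Sternberg (1988). Our lim inf argument is theirs, as is the device of perturbing $\sqrt W$ to obtain a profile of finite width. The observation that a diverging weight forces $\mathcal L=0$ in the limit is from Lipman (2021). Our contribution is the recovery sequence.

Lipman takes the recovery sequence from Theorem 13.6 of Rindler (2018), together with its Lemmas 13.7 and 13.9. Both the classical construction and ours use extension, mollification and a one-dimensional profile. The remaining steps compare as follows.

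| Step | Classical construction | This paper |
|---|---|---|
| Prepare the shape | Smooth sets, via the coarea formula and Sard's theorem | Not needed |
| Argument of the profile | Signed distance function | The quotient $(v-t)/m$ |
| Bound the energy | Coarea formula and areas of parallel surfaces | Fubini and a linear substitution |
| Reach general shapes | Diagonal sequence | Not needed |

To control the reconstruction term, Lipman lets the smooth set depend on $\epsilon$. The estimates quoted for its parallel surfaces concern a fixed set, and the uniformity this requires is not addressed there. The issue does not arise for (4). Approximation of sets also remains a step in recent, more general results, such as Cristoferi et al. (2026).

The closest idea we know is in Ambrosio et al. (2017, Lemma 3.2 and Theorem 3.6); see also Chambolle et al. (2014). They average over the superlevel sets of a Lipschitz function to show that perimeter is the relaxation of Minkowski content, without using smooth sets. That argument uses distance neighborhoods and two successive limits. We average the phase transition energy itself, at a fixed $\epsilon$.

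Poliakovsky (2011) builds recovery sequences for BV functions starting from mollification. His results cover far more general energies with $C^1$ integrands, and rely on the structure of the jump set. Thresholding a perimeter term and an $L^1$ term together is familiar from Chan et al. (2006). Finally, $(v-t)/m$ is a variant of the approximate distance $f/\|\nabla f\|$ used in implicit curve fitting (Sampson, 1982; Taubin, 1991). We are not aware of an earlier use of (4) as a recovery sequence.

## 5. Conclusions

Averaging over a threshold reduces the upper bound for the PHASE loss to a one-variable computation. Since only (2) is used, the result holds for every non-negative reconstruction loss that is Lipschitz on $L^1(\Omega)$.

The hypothesis $\lambda\epsilon^{-1/2}\to\infty$ cannot be dropped. Without it, the constant $u\equiv1$ has bounded rescaled loss along a sequence, although $\mathcal F_0(1)=\infty$ for the ball loss. We do not claim that $\lambda\to0$ is necessary.

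## A. $\Gamma$-convergence

*Proof (Theorem 1).* We use the notation of (3). The hypotheses read $\lambda\to0$ and $h/\lambda\to0$.

### Lim inf part

Let $u_\epsilon\to u$ in $L^1(\Omega)$. We may assume that $\ell=\liminf\epsilon^{-1/2}\mathcal F_\epsilon(u_\epsilon)$ is finite. Pass to a sequence along which these values are finite and tend to $\ell$, and $u_\epsilon\to u$ almost everywhere.

By (3), $\mathcal L(u_\epsilon)=O(h/\lambda)$ and $\int_\Omega W(u_\epsilon)=O(h)$. The first bound and (2) give $\mathcal L(u)=0$. The second bound and Fatou's lemma give $u=\pm1$ almost everywhere.

Let $H(r)=2\int_{-1}^r\sqrt W\,\mathbf 1_{[-1,1]}$. Since $W(\pm1)=0$, this function is $C^1$ with bounded derivative. Hence $H(u_\epsilon)\to H(u)=\sigma_0(1-\mathbf 1_{\mathcal I})$ in $L^1(\Omega)$. For $\psi\in C_c^\infty(\Omega;\mathbb R^d)$ with $\|\psi\|\le1$,

$$-\int_\Omega H(u_\epsilon)\operatorname{div}\psi=\int_\Omega H'(u_\epsilon)\nabla u_\epsilon\cdot\psi\le\int_\Omega2\sqrt{W(u_\epsilon)}\,\|\nabla u_\epsilon\|\le\mathcal E_h(u_\epsilon).$$

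In the limit, $\sigma_0\int_{\mathcal I}\operatorname{div}\psi\le\ell$. Taking the supremum over $\psi$ gives $\sigma_0\operatorname{per}_\Omega(\mathcal I)\le\ell$. Thus $u\in \mathrm{BV}(\Omega;\{-1,1\})$ and $\mathcal F_0(u)\le\ell$.

### Recovery sequence part

By the first part, it suffices to find $u_\epsilon\to u$ with $\limsup\epsilon^{-1/2}\mathcal F_\epsilon(u_\epsilon)\le\mathcal F_0(u)$. If $\mathcal F_0(u)=\infty$, take $u_\epsilon=u$. Otherwise $u=1-2\cdot\mathbf 1_{\mathcal I}\in \mathrm{BV}(\Omega)$ and $\mathcal L(u)=0$. Set

$$\eta=\lambda^{1/3},\qquad s=\frac h{\eta^2}=\eta\,\frac h\lambda .$$

Both tend to $0$ with $\epsilon$.

**Step 1: mollification.** Let $\rho(y)=c\,e^{-\sqrt{1+\|y\|^2}}$, normalized to have integral $1$, and let $\rho_s=s^{-d}\rho(\cdot/s)$. We choose this kernel because $\|\nabla\rho_s\|\le\rho_s/s$. With $\bar u$ the extension from Section 2.2, define the $C^1$ functions

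$$v=\rho_s*\bar u,\qquad m=\rho_s*|D\bar u|.$$

A nonzero integrable function on $\mathbb R^d$ is not constant, so $D\bar u\ne0$ and $m>0$ everywhere. From $\nabla v=\rho_s*D\bar u$ and $\nabla m=(\nabla\rho_s)*|D\bar u|$ we get

$$\|\nabla v\|\le m,\qquad h\|\nabla m\|\le\frac hs\,m=\eta^2m. \tag{5}$$

We also have

$$\|v-u\|_1\le Cs,\qquad M_\epsilon:=\int_\Omega m\ \longrightarrow\ |Du|(\Omega)=2\operatorname{per}_\Omega(\mathcal I). \tag{6}$$

The first claim is the translation estimate integrated against $\rho_s$, with $C=|D\bar u|(\mathbb R^d)\int\|y\|\rho(y)\,dy$. For the second, write

$$M_\epsilon=\int_{\mathbb R^d}\Big(\int_\Omega\rho_s(x-y)\,dx\Big)\,d|D\bar u|(y).$$

The inner integral lies in $[0,1]$ and tends to $\mathbf 1_\Omega(y)$ for $y\notin\partial\Omega$. Since $|D\bar u|(\partial\Omega)=0$, dominated convergence applies.

**Step 2: the profile.** The increasing map $r\mapsto\int_0^r(\sqrt W+\eta)^{-1}$ sends $(-1,1)$ onto an open interval $J\subset(-1/\eta,1/\eta)$. Let $q$ be its inverse, extended by $-1$ to the left of $J$ and by $1$ to the right. Then $q$ is Lipschitz, and $q'=\sqrt{W(q)}+\eta$ on $J$. With the convention $q'=0$ outside $J$,

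$$W(q)\le(q')^2\ \text{ on }\mathbb R,\qquad\int_{\mathbb R}(q')^2=\int_{-1}^1(\sqrt W+\eta)=\frac{\sigma_0}2+2\eta. \tag{7}$$

For $t\in(-1,1)$ put

$$z_t=\frac{v-t}{hm},\qquad u_t=q(z_t).$$

Since $z_t\in C^1(\mathbb R^d)$, each $u_t$ is Lipschitz on $\Omega$. We write $\mathbb E_t=\frac12\int_{-1}^1dt$.

**Step 3: the expected energy.** Where $z_t\in J$ we have $|z_t|\le1/\eta$, so (5) gives

$$h\|\nabla z_t\|=\Big\|\frac{\nabla v}m-z_t\,\frac{h\nabla m}m\Big\|\le1+\eta.$$

Where $z_t\notin J$, the function $u_t$ takes one of the extreme values $\pm1$, so its gradient vanishes wherever it exists. Thus $\nabla u_t=q'(z_t)\nabla z_t$ almost everywhere, and by (7),

$$h\|\nabla u_t\|^2+\frac1hW(u_t)\le\frac{2(1+\eta)^2}h\,q'(z_t)^2\qquad\text{a.e. in }\Omega.$$

For fixed $x$, the map $t\mapsto z_t(x)$ is affine with slope $-1/(hm(x))$. Therefore

$$\mathbb E_t\,q'(z_t(x))^2\le\frac{h\,m(x)}2\int_{\mathbb R}(q')^2.$$

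Fubini's theorem and (7) now yield

$$\mathbb E_t\,\mathcal E_h(u_t)\le(1+\eta)^2\Big(\frac{\sigma_0}2+2\eta\Big)M_\epsilon. \tag{8}$$

**Step 4: the expected error.** If $u(x)=1$, then $u_t(x)\ne u(x)$ forces $z_t(x)<1/\eta$, that is,

$$v(x)-hm(x)/\eta<t<1.$$

If $u(x)=-1$, it similarly forces $-1<t<v(x)+hm(x)/\eta$. In both cases these $t$ form a set of measure at most $|v(x)-u(x)|+hm(x)/\eta$. Since $|u_t-u|\le2$, Fubini's theorem and (6) give

$$\mathbb E_t\|u_t-u\|_1\le Cs+\frac h\eta M_\epsilon=\frac h\lambda\big(C\eta+\eta^2M_\epsilon\big). \tag{9}$$

**Step 5: choosing the threshold.** Combining (8) and (9) with $\eta\to0$ and $M_\epsilon\to2\operatorname{per}_\Omega(\mathcal I)$, we obtain

$$\mathbb E_t\Big[\mathcal E_h(u_t)+\frac{K\lambda}h\|u_t-u\|_1\Big]\le\sigma_0\operatorname{per}_\Omega(\mathcal I)+o(1).$$

For each $\epsilon$, choose a $t$ at which the bracket is at most its mean, and call the corresponding function $u_\epsilon$. By (2) and $\mathcal L(u)=0$,

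$$\epsilon^{-1/2}\mathcal F_\epsilon(u_\epsilon)\le\mathcal E_h(u_\epsilon)+\frac{K\lambda}h\|u_\epsilon-u\|_1\le\mathcal F_0(u)+o(1).$$

The second inequality also shows that $\|u_\epsilon-u\|_1=O(h/\lambda)\to0$. Hence $u_\epsilon$ is a recovery sequence. $\qquad\blacksquare$
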